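# Mean-square convergence of particle swarm optimization to the global minimizer under a slowly annealed inertia weight

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the global-best particle swarm optimization (PSO) algorithm with exact personal and global bests, uniform random coefficients and no added noise. The particles are confined by distant reflecting walls. The inertia weight tends slowly, from the unstable side, to a value $\omega_*$ at which the Lyapunov exponent of a particle vanishes, and $c_2>2(1-\omega_*)$ is assumed. The objective is a smooth function of $D\ge2$ variables, of finite type along the coordinate axes, with a unique global minimizer and any number of local ones. In a sufficiently large fixed swarm, every personal best is shown to converge almost surely to the global minimizer, and every position to converge to it in mean square. The required swarm size depends on the objective only through its dimension and type.

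## 1. Introduction

Particle swarm optimization [13] minimizes a function with a population of particles, each pulled at random toward its own best position and toward the best position of the swarm. Two things are wanted from it: the particles should settle at one point, and that point should be optimal.

Jiang, Luo and Yang [12] gave the first requirement a stochastic form. A swarm *converges* to a point $P$ if $E|X_i(t)-P|^2\to0$ for every particle $i$. They found the parameters for which a particle with fixed attractors has a convergent variance. Their passage to the whole swarm holds the global best fixed. It also uses a positive probability of hitting that point exactly, which is not available when the position has a density. They note that their limit need not be optimal, and they set aside position constraints and variable parameters.

Later stability analyses retain assumptions on the attractors [6,15], and premature convergence is known to occur [14,20]. Schmitt and Wanka [17] obtained local optimality in one dimension, and in higher dimensions for a modified algorithm. Global guarantees have relied on added randomization [19,20] or on regularized mean-field models [11]. Hoffmann, Kim and Teegavarapu [10] show that the latter guarantees do not directly extend to the classical algorithm. Herrmann, Erskine and Joyce [9] argued that PSO works best near the parameters at which its Lyapunov exponent vanishes, and Bassimir, Raß and Wanka [1] computed that boundary numerically.

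This paper shows that the two factors set aside in [12] suffice to meet both requirements. With reflecting walls [8] and an inertia weight [18] brought slowly to the critical boundary, a large fixed swarm converges, in the sense of [12], to the global minimizer. The result is Theorem 9, under assumptions (A1)–(A4) below. It covers coercive real-analytic objectives with a unique global minimizer in dimension at least two, and the swarm may start entirely in a wrong basin. Its role is analogous to that of the cooling theorems of simulated annealing [7], although no sharp schedule is claimed. I know of no earlier result of this kind for a finite swarm with exact bests and no added noise.

The difficulty is that the outward drift of a particle tends to zero, while each update of a best position may shrink the search by a constant factor. The proof shows that these updates pay for themselves. It uses a logarithmic potential that depends on the objective, an idea related to the potentials of [16,17].

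## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm with walls

There are $M$ particles in $Q=[-R,R]^D$. Particle $i$ has position $X_i$, velocity $V_i$ and personal best $P_i$, and $P_g$ is the best of the $P_i$. In each coordinate of each particle one computes

$$y=X+\omega_tV+c_1r_1(P_i-X)+c_2r_2(P_g-X),\tag{1}$$

with fresh independent $r_1,r_2$ uniform on $[0,1]$. If $|y|\le R$, the new position is $y$ and the new velocity is $y-X$. Otherwise $y$ is mirrored back into $[-R,R]$, repeatedly if necessary, and the velocity is set to zero.

A particle is *accepted* if its new position strictly improves on $P_i$, which it then replaces. The global best is updated on strict improvement after all particles have moved. A particle *wins* if its new position becomes $P_g$.

Let $A_0,A_1,\dots$ be independent copies of

$$A=\begin{pmatrix}1-\phi&\omega\\-\phi&\omega\end{pmatrix},\qquad\phi=c_1r_1+c_2r_2,$$

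and let $\lambda(\omega)=\lim t^{-1}E\log\|A_{t-1}\cdots A_0\|$. The assumptions are as follows.

**(A1)** $c_1,c_2>0$, $0<\omega_*<1$, $\lambda(\omega_*)=0$ and $c_2>2(1-\omega_*)$.

**(A2)** In epoch $k$, that is for $2^k\le t<2^{k+1}$, the weight $\omega_t$ is a constant $\omega^{(k)}\in(0,1)$. Moreover $\omega^{(k)}\to\omega_*$, and $\lambda(\omega^{(k)})\ge k^{-1/12}$ for large $k$.

**(A3)** $D\ge2$. The objective $f$ is $C^{m+1}$ near $Q$ and has a unique global minimizer $x^*$ in $Q$. It has *type* $m$: for each $a\in Q$ and each coordinate $d$, one of $\partial_df(a),\dots,\partial_d^mf(a)$ is nonzero.

**(A4)** Initially $P_i=X_i$, and some particle differs from $P_g$ in every coordinate. The set where $f\le\max_if(X_i(1))$ lies in $[-1,1]^D$, and $R\ge20$.

After a change of scale, the last condition says only that the walls are well outside the initial sublevel set. A coercive real-analytic function has finite type on every box. The Rastrigin function has type 3.

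### 2.2. One-particle algorithm

Fix a particle and a stopping time, and call that time $0$. Run the other particles with the memory of the chosen one frozen, and let $g_t$ be the resulting global best. This sequence is independent of the chosen particle's future random numbers. It is the true global best until that particle wins.

Conditioning on the other particles' random numbers therefore leaves a *driven particle* $(x_t,v_t,p_t)$. It is attracted to a deterministic sequence $g_t$ with $f(g_t)$ non-increasing. This reduction is exact.

Absolute values and inequalities of vectors in $\mathbb R^D$ are taken coordinatewise, and $\|\cdot\|$ is the maximum norm there. Put

$$\sigma=|x-p|+|x-g|,\qquad N=\sigma+|v|,\qquad\rho_d=\log(N_d/\sigma_d),\qquad\rho=\sum_d\rho_d .$$

Constants $c,C$ are *absolute*: they depend only on $c_1,c_2,\omega_*,D,m$. A variable $\xi\ge0$ is *light* if $Ee^{c\xi}\le C$, conditionally on the past at the start of the steps it concerns. A sum of $n$ successive light variables exceeds $Cn+u$ with probability at most $e^{-n-cu}$. The symbol $\varepsilon_t$ denotes a quantity $\xi+C\log(t+2)$, with one light $\xi$ for all $t$. By a union bound, such a quantity dominates any family of light variables indexed by one or two times up to $t$.

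The variation of $f$ on a box with center $a$ and half-sides $s$ is measured by

$$\Omega_0(a,s)=\sum_{1\le|\alpha|\le m}|\partial^\alpha f(a)|\,s^\alpha/\alpha! .$$

By (A3), $\Omega_0\ge c_f\|s\|^m$ for $\|s\|\le1$. Hence the rescaled function

$$y\mapsto\big(f(a+sy)-f(a)\big)/\Omega_0(a,s)\tag{2}$$

is within $O_f(\|s\|)$, in $C^{m+1}$ on bounded sets, of a polynomial of degree at most $m$. That polynomial has no constant term, and its coefficients have absolute sum 1.

Choose $\delta_f$ so that this error is below a small absolute constant when $\|s\|\le\delta_f$, and put $\Omega=\min\{\Omega_0,c_f\delta_f^m\}$. Equivalence of norms on polynomials gives

$$\Omega(a,s)\le\Omega(a,s')\le\Omega(a,s)\prod_d(s'_d/s_d)^m\ \ (s\le s'),\qquad\Omega(a',s)\ge c\,\Omega(a,s)\ \ (|a'-a|\le s).\tag{3}$$

On sufficiently small boxes $\Omega=\Omega_0$, and $f$ varies by at most $C\Omega$.

Van der Corput's sublevel estimate [4] is used in the following form. Suppose a function on a cube has bounded $C^{m+1}$ norm and has, at each point, a derivative of order between 1 and $m$ bounded away from zero. Then it lies within $\eta$ of a given value on a set of measure at most $C\eta^c$. This applies to (2). Larger boxes are first cut into boxes with longest side about $\delta_f$.

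Call the random part of (1) the *kick*. In coordinate $d$ it has size at most $C\sigma_d$ and density at most $C/\sigma_d$. Mirroring changes only the constant. Thus, for any point $a$ and number $z$ fixed before the step, there is a light $\xi$ with

$$|x_{t+1}-a|\ge e^{-\xi}\sigma_t,\qquad|f(x_{t+1})-z|\ge e^{-\xi}\,\Omega(x_{t+1},\sigma_t).\tag{4}$$

Also $|v_{t+1}|\le|x_{t+1}-x_t|\le CN_t$.

## 3. Convergence analysis

In Sections 3.1–3.4, $\omega$ is constant and close to $\omega_*$, and $\lambda=\lambda(\omega)\ge0$. The aim is to show that a collapsed swarm expands at a rate of order $\lambda$, with a swarm size that does not grow as $\lambda\to0$. The schedule returns in Section 3.5.

### 3.1. Analysis of a particle's position

**Theorem 1.** (a) $\lambda$ is continuous on $(0,1]$. There is a function $h$ on $\mathbb R^2\setminus\{0\}$ with $|h(z)-\log|z||\le C$ and $Eh(Az)=h(z)+\lambda$.

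(b) Write $S_t=h(A_{t-1}\cdots A_0z)-h(z)=\lambda t+Y_t$. Then $Y$ is a martingale with increments bounded by $C$. Its conditional variance over any $u\ge C$ steps is at least $cu$.

(c) For $D$ independent copies put $H_t=\max_{u\le t}\min_d(-Y^d_u)$ and $T_r=\min\{t:H_t\ge r\}$. Then $\log(T_r+2)\le C\log(r+2)+\xi_r$ with $\xi_r$ light. For any random time $\tau$, any $b\ge0$ and any $\delta>0$,

$$E\log(\tau+2)\le\delta E(H_\tau-b)^++C\log(b+2)+C_\delta.\tag{5}$$

**Proof.** Put $e=(1,1)^T$. As $\phi$ varies, the vectors $Az$ span $\mathbb R^2$ if $z_1\ne0$. If $z_1=0$, then $Az=\omega z_2e$. So for unit vectors $y,z$, the polynomial $y^TA_1A_0z$ in $(\phi_0,\phi_1)$ is nonzero. Compactness and the sublevel estimate give $E\log|y^TA_1A_0z|\ge-C$.

Following [2], let $\mu$ be a stationary law on directions for $A^T$, and put $h(z)=\int\log|y^Tz|\,\mu(dy)$. Stationarity shows that $Eh(Az)-h(z)$ is constant. Applying this twice and using the preceding bound gives $|h(z)-\log|z||\le C$. Iteration identifies the constant as $\lambda$ and gives $|E\log|A_{t-1}\cdots A_0z|-\lambda t|\le C$ for unit $z$. This bound is locally uniform for $\omega\in(0,1]$, so $\lambda$ is continuous.

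For small $\phi>0$ the matrix $A$ has spectral radius below 1. As $\lambda$ is close to zero, a bounded run of such values lowers $Y$ by 1 with probability at least $c$. This proves (b).

For (c), let $t_j=\lceil C(r+1)^2\rceil a^j$, with $a$ a large integer. By second and fourth moments, all $D$ increments over $[t_j,t_{j+1}]$ are below $-2c\sqrt{t_{j+1}}$ with conditional probability bounded below. Put $\chi_j=\|Y_{t_j}\|/(c\sqrt{t_{j+1}})$. If $\chi_j\le1$, this event gives $T_r\le t_{j+1}$. Also $E(\chi_{j+1}\mid\text{past})\le(\chi_j+C)/\sqrt a$. Hence $E[(1+\chi_j)1_{T_r>t_j}]$ decays geometrically, which is the first claim. Finally,

$$\log(\tau+2)-\delta(H_\tau-b)^+\le\sup_{r=0,1,\dots}\big[\log(T_{b+r+1}+2)-\delta r\big],$$

and (5) follows by a union bound. □

Below, $S^d$ is this walk for coordinate $d$ of the driven particle, with a fixed $z$.

**Theorem 2.** Fix a coordinate and times $s<t$. There is a light $\xi_{s,t}$ such that, if no wall is met at times $s+1,\dots,t$, then:

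(a) $\log\sigma_t\ge\log\sigma_s+S_t-S_s-\xi_{s,t}$ if the particle is never accepted strictly between $s$ and $t$;

(b) $\log\sigma_t\ge\log\sigma_s+\frac{t-s}2\log\omega-\xi_{s,t}$ if it is accepted at all those times.

Moreover, $\rho_d(t)\le\varepsilon_t$ if the particle is not accepted at time $t\ge1$. If no wall is met up to time $t$, then in every case

$$\rho_d(t)\le(\rho_d(0)-ct)^++\varepsilon_t.\tag{6}$$

**Proof.** Continue the particle from time $s$ with $p$ fixed and no walls. Given all the other random numbers, $x_t$ is an affine function of the kick at time $s$, with slope $(1,0)A_{t-1}\cdots A_{s+1}e$.

The rows $(1,0)A$ span $\mathbb R^2$, and so do the columns $Ae$. As a polynomial in its first and last $\phi$, the slope therefore has coefficient norm at least $c\|A_{t-1}\cdots A_s\|$. This is immediate when $t-s\le2$. The sublevel estimate and the density of the kick give

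$$|x_t-g_t|\ge e^{-\xi}\sigma_s\|A_{t-1}\cdots A_s\|,$$

which proves (a). For (b), continue with $p=x$. The same argument applies with $\phi=c_2r_2$, and the product has determinant $\omega^{t-s}$.

If time $t$ is not an acceptance, then $|v_t|\le\sigma_t+\sigma_{t-1}$, and (4) gives $\rho_d(t)\le\varepsilon_t$. In general, let $s\le t$ be the last such time, or $0$ if there is none. Then $|v_t|\le\omega^{t-s}|v_s|+C\sum_{s\le u<t}\omega^{t-u}\sigma_u$. Bounding each $\sigma_u$ by (b) gives (6). □

Two ways of controlling a particle are needed. A step with $r_1=r_2=0$ is called *coasting*.

*Spreading.* Fix $q\in(1,3/2)$ with $c_2>2q(1-\omega_*)$, and a large integer $L$. A *stage* is one kick followed by $L-1$ coasting steps. Suppose $|x-g|\ge\delta$ in some coordinate. With $r_1=0$, any kick toward $g$ of size at most $c_2\delta$ is possible. It shifts the end position by its size times $(1-\omega^L)/(1-\omega)$. So the shifts $0$ and $2q\delta$ are both possible, and one of them ends at distance at least $q\delta$ from the new value of $g$. Away from the walls, $j$ stages give $|x-g|\ge\delta_j=q^j\delta$. Further coasting then moves the particle by at most $\delta_j/20+C\omega^{jL}|v_0|$.

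*Gathering.* Coast, kick once with $r_1=0$ and $c_2r_2=1-\omega_*$, and coast again. From any state this brings the particle nearly to rest, near the value that $g$ had at the kick. Any prescribed accuracy is reached in bounded time if $\omega$ is close enough to $\omega_*$.

Random numbers close to the prescribed ones give nearby trajectories, whatever acceptances occur, because $r_1$ is close to zero.

### 3.2. Analysis of a particle's potential

Let $n$ be a large integer, and put

$$\Psi=\log\Omega(x,N),\qquad U=\sum_d\log\sigma_d+K_1\Psi-K_2\rho,$$

$$b=\min\Big\{n,\ \log^+\frac{\Omega(p,\sigma)}{f(p)-f(g)}\Big\},\qquad W=U-K_3\log(2+b).$$

Here $b=n$ if $f(p)=f(g)$, and $U=-\infty$ if some $\sigma_d=0$. The absolute constants $K_1$ and $K_2\ge mK_1$ are specified in the proof of Theorem 5, independently of $K_3$. The constant $K_3$ is specified in the proof of Theorem 4. Constants $C'$ may depend on $K_1,K_2$, and constants $C''$ also on $K_3$.

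A primed state *dominates* an unprimed one with error $\xi$ if

$$\sigma'\ge e^{-\xi}\sigma,\qquad|x'-x|\le e^\xi(N+\sigma'),\qquad|v'|\le e^\xi(N+\sigma').$$

Its *gain* is $\Gamma=\sum_d\log^+(\sigma_d'/\sigma_d)$.

**Theorem 3.** (a) Domination implies

$$\Psi'-m\rho'\ge\Psi-m\rho-C(1+\xi),\qquad U'\ge U+\Gamma-C'(1+\xi).$$

(b) If a particle does not win, its new state dominates its old state with a light error $\xi$. If it is not accepted, $b'\le b+m\Gamma$. If it is accepted, $b'\le m\Gamma+C(1+\xi)$.

(c) Let particle $i$ win, beating all other personal bests by at least $e^{-\xi}\Omega(x_i',\sigma_i)$. Let $j\ne i$ satisfy $|x_j'-x_i'|\ge e^{-\xi}\max(\sigma_i,\sigma_j)$. Then the new state of $j$ dominates the old state of $i$ with error $\xi+C$, and $b'\le m\Gamma+C(1+\xi)$.

**Proof.** (a) Put $\bar N=2e^\xi(N+\sigma')$. Then $N'\le\bar N$ and $\bar N/\sigma'\le4e^{2\xi}N/\sigma$, so $\rho'\le\rho+C(1+\xi)$. By (3), replacing $N'$ by $\bar N$ cannot increase $\Psi'-m\rho'$, and $\Omega(x',\bar N)\ge c\,\Omega(x,N)$. Both inequalities follow.

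(b) Apply (4) with $a=g_{t+1}$ and $z=f(g_{t+1})$, and then use (3). Without acceptance, the gap $f(p)-f(g)$ cannot decrease.

(c) Now $g'=x_i'$, so $\sigma_j'\ge|x_j'-x_i'|$. Also $|x_j'-x_i|\le\sigma_j'+CN_i$ and $|v_j'|\le|x_j'-x_i|+\sigma_i+\sigma_j$. This gives domination. The bound on $b'$ follows from (3), since $|p_j'-x_i'|\le\sigma_j'$. □

For every $\delta>0$, $K_3\log(2+u)-\delta u$ is bounded above. So an acceptance in (b), or a transfer in (c), gives

$$W'\ge U+\Gamma/2-C'\xi-C''.\tag{7}$$

In all cases $W'\ge W-C''(1+\xi)$. Put $K_0=C'+1$, with $C'$ as in (7).

A *lineage* follows one particle until it wins, then passes to any other particle, and so on. By (4), applied to both particles, Theorem 3 holds with a light error at every step of a lineage whose successors are fixed in advance.

### 3.3. Analysis of a particle's cognition

Start a driven particle with $\sigma>0$ and $\|N\|\le e^{-n}$, where $n$ is large depending on $f$. Stop it at the first time $\zeta\ge1$ at which it wins, has $\|N\|>e^{-n}$, or reaches a prescribed horizon of at most $n$ steps. No wall is met before then. At the stopping time, redefine

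$$W_\zeta=U_{\zeta-1}-K_0\xi_{\zeta-1},\tag{8}$$

where the $\xi_t$ are any light variables attached to the steps.

A *free run* ends at the first acceptance or at $\zeta$, whichever comes first. For a run from time $0$ to time $\tau$, define

$$\Lambda=\sum_d\max_{u<\tau}\Big(\log\frac{\sigma_d(u)}{\sigma_d(0)}-S^d_u\Big)\ge0,\qquad\beta=\Lambda/2+\log\tau.$$

The quantity $\Lambda$ measures the contraction prevented by the separation of the two attractors. Call $\beta$ the *bonus* of the run.

**Theorem 4.** For a suitable $K_3$, every free run satisfies

$$EW_\tau\ge W_0+\lambda E\tau+E\beta-C''.$$

**Proof.** Let $\alpha$ index the largest term of $\Omega(p,\sigma_0)$, and put $t=\tau-1$. By (3),

$$U_0\le\sum_d\log\sigma_d(0)+K_1\log\Omega(p,\sigma_0)+C'.$$

Suppose $t\ge1$. Theorem 2 gives $\rho_t\le\varepsilon_t$ and $\Psi_t\ge\log\Omega(p,\sigma_0)+\alpha\cdot S_t-\varepsilon_t$. Apply Theorem 2(a) in each coordinate from the maximizing time in $\Lambda$. The result is

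$$U_t\ge U_0+\sum_d(1+K_1\alpha_d)S^d_t+\Lambda-C'\varepsilon_t.$$

This is trivial for $t=0$. Use (7) or (8) for the last step. Optional stopping and $D\ge2$ give

$$EW_\tau\ge U_0+2\lambda E\tau+E\Lambda-C'E\log(\tau+2)-C''.\tag{9}$$

Suppose $b=b_0<n$. Then $f(p)-f(g_u)\ge e^{-b}\Omega(p,\sigma_0)$ for all $u$. For $\theta\le1$, the variation of $f$ within $\theta\sigma_0$ of $p$ is at most $C\theta\,\Omega(p,\sigma_0)$. So at each time $u<\tau$ some coordinate has

$$\sigma_d(u)\ge|p_d-g_{u,d}|\ge ce^{-b}\sigma_d(0).$$

Hence $\Lambda+\lambda\tau\ge(H_{\tau-1}-b-C)^+$. By (5), there is a $K_3$, depending only on $K_1,K_2$ and absolute constants, such that

$$(C'+1)E\log(\tau+2)\le\tfrac12E(\Lambda+\lambda\tau)+K_3\log(2+b).$$

If $b=n$, this holds because $\tau\le n$. Substitution in (9) completes the proof. □

The loss $C''$ per acceptance would overwhelm a small $\lambda$. The next theorem removes it.

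**Theorem 5.** There are absolute constants $T,B$ such that, for $\omega$ close enough to $\omega_*$ and $n$ large enough,

$$EW_\zeta+B\ge W_0+\lambda E\zeta+E\mathcal N/(T+1),$$

where $\mathcal N$ is the number of acceptances at times $1,\dots,\zeta$.

**Proof.** It suffices to find, from every unstopped state, a stopping time $\nu\le T\wedge\zeta$ with

$$E\big[W_\nu-W_0+\beta+B1_{\nu=\zeta}\big]\ge C''+2.\tag{10}$$

Here $C''$ is the constant of Theorem 4, and $\beta$ is the bonus of the free run started at $\nu$, or zero if $\nu=\zeta$. Indeed, let $\tau$ be the end of that run, or $\zeta$ if $\nu=\zeta$. When $\lambda T\le1$, Theorem 4 gives

$$E[W_\tau+B1_{\tau=\zeta}]\ge W_0+\lambda E\tau+1.$$

At most $T+1$ acceptances occur by time $\tau$. The theorem then follows by induction on the horizon.

Suppose that (10) fails for a sequence of examples with $T=B\to\infty$, $\omega\to\omega_*$, $n\to\infty$, and Taylor error in (2) tending to zero. The objective may vary along the sequence, and subsequences are taken freely.

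If $\Pr(\zeta\le u)$ stays bounded away from zero for some $u$, then $\nu=u\wedge\zeta$ gives (10), because $B\to\infty$. So $\zeta\to\infty$ in probability. Losses over a fixed number of steps are uniformly integrable, so early stopping costs only $o(1)$ below.

By Theorem 3(b), $b_t\le b_0+\sum_{s<t}(m\Gamma_s+C(1+\xi_s))$. Therefore, for $t<\zeta$,

$$W_t-W_0\ge\tfrac12\sum_{s<t}\Gamma_s+K_1(\Psi_t-\Psi_0)-K_2(\rho_t-\rho_0)-C\sum_{s<t}(1+\xi_s)-C''.\tag{11}$$

*Case 1: $\rho_0\to\infty$.* For fixed $u$, (6) gives $\rho_u\le\rho_0-cu+\varepsilon_u$. By (11) and Theorem 3(a),

$$E(W_{u\wedge\zeta}-W_0)\ge\big[c(K_2-mK_1)-C(1+K_1)\big]u-C''\log(u+2)-o(1).$$

Given $K_1$, choose $K_2$ so that the bracket is at least 1. A large $u$ gives (10).

In the remaining cases $\rho_0$ is bounded. Rescale by (2), with $a=p_0$ and $s=\sigma_0$. The initial states converge, and the objectives converge to a nonconstant polynomial $F$ with $F(0)=0$. If some rescaled $g_u$ is unbounded, the gain at the first such time is unbounded, and (11) gives (10). So every $g_u$ may be assumed to converge.

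The limit is a driven particle for $F$, with weight $\omega_*$ and no walls. Its positions have densities, so ties have probability zero, and trajectories converge almost surely on finite time intervals. It almost surely never wins, since $\zeta\to\infty$.

*Case 2: $F(g_t)\to-\infty$.* Condition on the first step, after which $|x-g|>0$. Let $w$ be the limit of the coasting trajectory, and put $s=1+jL$.

For large $j$, in each coordinate, every point within $\delta_j/4$ of $w$ on the side of $g_s$ can be reached at time $s+L$, up to an error $O(\omega_*^s)$. If $|g_s-w|\ge\delta_j/4$, coast until time $s$ and then kick. Otherwise spread for $j$ stages. The next stage can then end anywhere within $3\delta_j/4$ of $g_s$.

For large $s$, $F$ is unbounded below on any closed orthant with vertex $w$ that contains $g_s$. Its minimum over the part of this orthant within distance $r$ of $w$ is a semialgebraic function of $r$. By quantifier elimination [3], this function satisfies a polynomial equation whose degree is bounded in terms of $m$ and $D$. Its Puiseux expansion shows that it is eventually below $-r^\theta$, for an absolute $\theta>0$.

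Take $r=e^{cs}$, with $c$ so small that $r\le\delta_j/4$ eventually and $r^m\omega_*^s\to0$. Since the particle cannot win, $F(g_u)\le-e^{c_0u}$ for arbitrarily large $u$, with $c_0$ absolute.

Summing the particle's improvements and its final gap gives $f(p_0)-f(g_u)\le C\sum_{t\le u}e^{\Psi_t}$ on $\{\zeta>u\}$. So some $t\le u$ has $\Psi_t-\Psi_0\ge c_0u-O(\log u)$. Let $\nu$ be the first such time, capped at $u\wedge\zeta$. By (6) and (11),

$$E(W_\nu-W_0)\ge(K_1c_0-C)u-O(\log u)-o(1).$$

Choose $K_1$ with $K_1c_0-C\ge1$. Again a large $u$ gives (10).

*Case 3: $F(g_t)\ge-\gamma$ for all $t$.* It is enough to find a deterministic $u$ such that the free run from $u$ has $E\beta=\infty$ in the limit system. Fatou's lemma then gives (10) with $\nu=u\wedge\zeta$. The dependence of $h$ on $\omega$ changes $\beta$ by a bounded amount only.

The claim is clear if, with positive probability, the particle is never accepted. Otherwise $p$ eventually becomes a sample with a density. As $g$ is deterministic, the Borel–Cantelli lemma gives, for each such value of $p$, a constant $c_p>0$ with

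$$\sigma_t\ge|p-g_t|\ge c_p(t+2)^{-2}\tag{12}$$

for as long as $p$ keeps that value.

Let $\alpha$ index a monomial of top degree in $F$. An accepted point has $-\gamma\le F\le0$. For a polynomial, (4) holds with $\Omega_0$ on boxes of every size. So acceptance at time $t+1$ forces

$$\alpha\cdot\log\sigma_t\le C_F+\xi_t.\tag{13}$$

An excursion estimate is used twice. In a free run of length $\tau$, let $Z_t=z+\alpha'\cdot S_t$, where $1\le|\alpha'|\le m$. Suppose $Z_\tau\le\varepsilon_\tau$ whenever $\tau<\infty$. Let $\vartheta$ be the exit time of $Z$ from $(0,r)$. Since $\vartheta\le T_z$, Theorem 1 gives $E\varepsilon_\vartheta\le C\log(z+2)$. Optional stopping at $\vartheta\wedge\tau$ and at $\vartheta$ shows, for $z$ above an absolute constant and $r>z$, that

$$\Pr(Z_\vartheta\ge r,\ \vartheta<\tau)\ge\frac z{2r},\qquad\Pr(Z_\vartheta\ge r)\le\frac{2z}r.\tag{14}$$

Outside an event of probability $o(1/r)$, one also has $\vartheta\le r^3$ and $\varepsilon_t\le\sqrt r$ for all $t\le2r^3$.

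After the first acceptance, spreading makes $z=\alpha\cdot\log\sigma-C_F$ large with positive probability. By (13) and Theorem 2, (14) applies with $\alpha'=\alpha$. So, with positive probability and without changing $p$, within $r^3$ further steps some coordinate with $\alpha_d\ge1$ has $\log\sigma_d\ge r/(2m)$. Call it coordinate 1.

Take $r$ large, and fix a time $u$ at which this happens with positive probability. In the free run from $u$, bound the other coordinates in (13) by (12). This costs $O(\log r)$ plus a multiple of the logarithm of the time elapsed since $u$. Hence (14) applies again, with a large $z$, to $Z=z+\alpha_1S^1$.

Now hold the state at time $u$ fixed and let $r\to\infty$ afresh. By Doob's inequality, for a small $\delta>0$, the walk $Z$ stays above $r/2$ for $\delta r^2$ steps after reaching $r$ with probability at least $1/2$. Thus

$$\Pr(Z_\vartheta\ge r,\ \tau>\delta r^2)\ge z/(5r).$$

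The walk $S^2$ is independent of $Z$. For a small $\delta'>0$, optional stopping and the variance bound show that it reaches $-\delta'r$ within $\delta r^2$ steps with probability at least $19/20$. By the second bound in (14), it does so before $\tau$ with probability at least $z/(10r)$. On that event, (12) gives $\Lambda\ge\delta'r-O(\log r)$. A tail of order $1/r$ is not integrable, so $E\Lambda=\infty$. □

### 3.4. Analysis of the social interaction

The remaining loss $B$ is incurred once per win. A win, however, passes the winner's scale to the rest of the swarm.

**Theorem 6.** For every $B'>0$ there are $M_0$ and $\ell_0$, independent of $f$, with the following property for $M\ge M_0$ and large $n$. Let particle $i$, with $\sigma_i>0$ and $\|N_i\|\le e^{-n}$, win at its next step. Suppose the hypotheses of Theorem 3(c) hold with error $\xi$ for at least half of the other particles. Then there is a stopping time within $\ell_0$ further steps, and a particle $j$ on a lineage from $i$ chosen at that time, such that

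$$E(W_j\mid\text{history through the win})\ge U_i+B'-K_0\xi.$$

Here $U_i$ is evaluated just before the win.

**Proof.** If $\xi\ge a:=B'+C''$, stop at once and use (7). Suppose $\xi<a$. Let $J$ be large, and take $\lceil e^{J^3}\rceil$ of the particles in the hypothesis. Write $\sigma,N$ for the old scales of $i$. It will be shown that, with probability at least $1-J^{-4}$, within $\ell_0=JL$ steps one of these particles has

$$W_j\ge U_i+\sqrt J/3\tag{15}$$

without having won in the meantime.

If one of them has $\sigma_{j,d}>e^{\sqrt J}\sigma_d$ for some $d$, then (7) gives (15) at once. Otherwise all their velocities are at most $Ce^{a+\sqrt J}N$. Run $J$ stages, starting with $\delta=e^{-a}\sigma$ and multiplying $\delta$ by $q$ after each. At the start of a stage, the *candidates* satisfy $|x_j-g|\ge\delta$ and $\sigma_j\le e^J\delta$.

In each coordinate, a candidate's kick has density at least $ce^{-2J}/\delta_d$ on the kicks toward $g$ with size in $[\eta c_2\delta_d,(1-\eta)c_2\delta_d]$. Here $\eta$ is a small absolute constant. Using auxiliary coins, mark the candidates independently, with a common probability $e^{-CJ}$, so that:

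- the kick of a marked candidate is uniform on this box;
- its random numbers in the next $L-1$ steps are at most $e^{-2J}$.

While $\sigma_j\le e^J\delta$, its next position differs by $O(e^{-J}\delta)$ from the position predicted by exact coasting.

At each step, the predicted positions are independent and uniform on boxes with sides at least $c\delta$. At the last step the sides exceed $2q\delta$ by a fixed factor. For any fixed point $g$, the last prediction therefore has probability at least $c_3>0$ of lying more than $(q+c)\delta$ from $g$ in every coordinate. For small $\eta'$, each prediction has probability at most $c_3/(4L)$ of lying within $2\eta'\delta$ of $g$ in some coordinate.

These families of sets have bounded Vapnik–Chervonenkis dimension. So empirical frequencies match the average probabilities, uniformly in $g$ and to any fixed accuracy, except with probability exponentially small in the sample size [21]. The symmetrization proof of this fact needs independence but not identical laws.

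Consequently, whatever values the global best takes, a fraction $c_3/2$ of the marked candidates have predictions that are never too near it and are finally far from it. Discard the at most $L$ that win during the stage. If a remaining one violates $\sigma_j\le e^J\delta$, consider it at its first violation. Otherwise the remaining ones are the next candidates. At least $e^{J^3-CJ^2}$ are available in every stage, with overwhelming probability.

This produces a particle that either commits such a violation or survives all stages. Its gain over the old state of $i$ is $\Gamma\ge cJ$. Its scale is at least $\eta'\delta$, while its velocity and displacement are at most $C(e^{a+\sqrt J}N+\delta)$. So it dominates that state with error $O(\sqrt J)$.

Its gap $f(p)-f(g)$ is at least the margin of the original win if it has not been accepted since. Otherwise the gap is bounded below by (4) at its last acceptance. By a union bound, all the errors involved are $O(J^3)$ with probability at least $1-e^{-J}$. Hence $b\le m\Gamma+O(J^3)$, and Theorem 3(a) gives (15).

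Stop at the first occurrence of (15). If there is none, use a lineage fixed in advance, starting from one of the chosen particles. Its loss has second moment $O(J^2)$, so failure costs $O(1/J)$ in expectation. Take $J$ large. □

Let $U^*=\max_iU_i$. Consider a block of $n$ steps, and let particle $i$ attain $U^*$ at its start. Call the block *wide* if at that time $\sigma_i\ge e^{-n}$ in every coordinate. Let $\mathcal A$ be the event that $\|N_i\|>e^{-n^3}$ at the start and that $i$ is accepted during the block. From now on, constants $c_*,C_*$ may also depend on $M,R,f$.

**Theorem 7.** There is an absolute $M_0$ such that, if $M\ge M_0$, $\omega$ is close enough to $\omega_*$, $n$ is large, $\lambda\ge n^{-1/3}$ and $U_0^*$ is finite, then

$$EU^*_n-U^*_0\ge\lambda n/2-C_*n\big(1_{\rm wide}+\Pr(\mathcal A)\big).\tag{16}$$

**Proof.** At each step, take the largest error over all particles and pairs. Theorem 3 shows that along every lineage, and over every part of the block, $U$ increases by at least $\sum\Gamma-\Xi$. Here $\Xi$ is one random variable with $E(\Xi-C_*n)^+\le1$. In particular, $U_n^*\ge U_0^*-\Xi$.

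*Suppose first that $\|N_i\|\le e^{-n^3}$.* Follow $i$ as a driven particle, with horizon $n-\ell_0$. When it wins, pass to the particle given by Theorem 6, and repeat. End when the horizon is reached or passed, or when the followed particle has $\|N\|>e^{-n}$. Call the last event $\mathcal E$.

At each step, let $\xi_t$ be the least error for which two conditions hold: the second inequality in (4), with $z=f(g_{t+1})$, and $|x_j'-x_i'|\ge e^{-\xi_t}\sigma_i$ for three quarters of the other particles. By (4) and Markov's inequality, $\xi_t$ is light given the others' random numbers, uniformly in $M$. Use it in (8).

Let $\xi_t'$ be the least error for which $|x_j'-x_i'|\ge e^{-\xi'_t}\sigma_j$ holds for three quarters of the others. It is light given the past and the move of $i$, and these determine whether $i$ is accepted. So, for a large absolute $K$,

$$K_0E[\xi'_{\zeta-1}1_{\rm win}]\le K\Pr({\rm win})+E\mathcal N/(T+1).$$

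Apply Theorem 6 with $\xi=\xi_{\zeta-1}+\xi'_{\zeta-1}$ and $B'=B+K+1$, and assume $\lambda\ell_0\le1$. Together with Theorem 5, this shows that the expected increase of $W$ over the whole procedure is at least $\lambda$ times its expected duration, less $B$.

Off $\mathcal E$, at most $\ell_0+1$ steps remain to be accounted for. Also $W_0\ge U_0^*-K_3\log(n+2)$. Hence

$$EU_n^*-U_0^*\ge\lambda n-C_*\log n-C_*n\Pr(\mathcal E).$$

This proves (16) if $\Pr(\mathcal E)\le1/n$.

Along a lineage, $\log\|N\|$ grows by at most $\Gamma+\xi+C$ per step. Enlarging $\Xi$ if necessary, it follows that $U_n^*-U_0^*\ge(n^3-n)1_{\mathcal E}-2\Xi$. This proves (16) if $\Pr(\mathcal E)>1/n$.

*Now suppose that $\|N_i\|>e^{-n^3}$.* The event $\mathcal A$ costs at most $C_*n\Pr(\mathcal A)+1$, so consider its complement. If coordinate $d$ meets a wall at time $s\ge2$, then $N_d(s-1)\ge c$. Theorem 2 and (4) then give $\log\sigma_d(s)\ge-\varepsilon_n$. For $s=1$, use (4) alone. Applying Theorem 2(a) after the last wall gives

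$$\log\sigma_d(n)\ge\min\Big\{\log\sigma_d(0)+S_n^d,\ \min_{s\le n}(S_n^d-S_s^d)\Big\}-\varepsilon_n.$$

By Azuma's inequality, $\varepsilon_n+\max_{s\le n}\|Y_s\|\le n^{3/5}$ except with probability $o(n^{-2})$. Then no $\log\sigma_d$ falls by more than $C_*n^{3/5}$. If the block is not wide, one of them rises by at least $\lambda n-C_*n^{3/5}$.

Since $p$ is unchanged and $\rho_n\le\varepsilon_n$, (3) shows that the other terms of $U$ lose at most $C_*n^{3/5}$ together. Finally $\lambda n\ge n^{2/3}$, and (16) follows. □

### 3.5. Convergence analysis of the particle swarm system

Now let the weight follow (A2). In epoch $k$ put $\ell=k^{4/5}$. Call a pair $(j,t)$ *conspicuous* if $\|N_j(t)\|\ge e^{-\ell}$ and particle $j$ is accepted within the next $\ell$ steps.

**Theorem 8.** There is a $c_*>0$ such that almost surely, for all large $k$,

$$\sum_j\ \sum_{2^k\le t<2^{k+1}}\Pr\big((j,t)\text{ is conspicuous}\mid\text{past at }t\big)\le2^{(1-c_*)k}.$$

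**Proof.** Velocities are bounded by geometrically weighted sums of earlier kicks. So a conspicuous pair has a time $s\in[t-C_*\ell,t]$ with $\|\sigma_j(s)\|\ge e^{-2\ell}$.

Until the next acceptance, (4) with $a=p$ shows that each $\log\sigma_{j,d}$ loses at most a light amount per step. Fix a small $\eta>0$. The total loss exceeds $\eta k$ with probability at most $C_*^{\ell}e^{-c\eta k}$. Otherwise the next acceptance is made from a state with $\|\sigma_j\|\ge e^{-2\eta k}$. Each such acceptance accounts for $O(\ell)$ pairs.

In such a state $\Omega\ge c_*e^{-2m\eta k}$. By (4), if $\eta$ is small, an improvement of less than $2^{-k/2}$ has probability exponentially small in $k$. As $f$ is bounded, there are at most $C_*2^{k/2}$ larger improvements.

The expected number of conspicuous pairs in the epoch is therefore at most $2^{(1-2c_*)k}$ for some $c_*>0$. Markov's inequality and the Borel–Cantelli lemma complete the proof. □

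**Theorem 9.** Given $c_1,c_2,\omega_*$ satisfying (A1), $D\ge2$ and $m\ge1$, there is an $M_0=M_0(c_1,c_2,\omega_*,D,m)$ with the following property. If $M\ge M_0$ and (A2)–(A4) hold, then for every particle $i$,

$$P_i(t)\to x^*\ \text{ almost surely},\qquad E|X_i(t)-x^*|^2\to0.$$

**Proof.** *The global best.* By (A4) and (4), $U^*$ is almost surely finite at all times. It is also bounded above. Divide epoch $k$ into blocks whose length $n$ is the power of two in $[k^{1/4},2k^{1/4})$. Theorem 7 applies for large $k$, and $n^3\le\ell$.

Let $\Sigma$ be the running sum of the right sides of (16), each evaluated conditionally at the start of its block. Then $\Sigma$ is predictable and $U^*-\Sigma$ is a submartingale. Stop it just before $\Sigma$ falls below any given level. It is then bounded above, and so it has a finite limit. Consequently

$$\Pr(\Sigma\to+\infty)=0.\tag{17}$$

Suppose $f(P_g)>f(x^*)+\eta$ at the start of a wide block. Control its particle $i$ as follows, treating it as driven until it is accepted.

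1. Keep its random numbers small for a bounded time. Its velocity becomes small. By (4), this can be done with probability at least $c_*$ while leaving $|x-g|\ge c_*e^{-n}$.
2. In each coordinate, spread until a stage ends with $|x-g|\ge3$, unless this already holds. This takes $O(n)$ steps, during which $|x|<14$. Further coasting would move the particle by at most $1/2$.
3. Kick so that the coasting trajectory tends to $x^*_d$, and then coast. This is possible because $|x_d^*-g_d|\le2$ and $c_2>2(1-\omega)$.

After $O(n)$ steps the particle is close enough to $x^*$ to be accepted, if it has not been accepted earlier. Errors of size $e^{-O(n)}$ in the random numbers do not affect this. So the pair is conspicuous with probability at least $e^{-O(n^2)}=2^{-o(k)}$, apart from a bounded number of blocks at the end of the epoch.

On the event that $f(P_g)>f(x^*)+\eta$ forever, Theorem 8 now bounds the negative terms of (16) in epoch $k$ by $2^{(1-c_*+o(1))k}$. The positive terms sum to at least $2^{k-1}k^{-1/12}$. So $\Sigma\to+\infty$, and by (17) this event is null. Thus $f(P_g)\to f(x^*)$, and uniqueness gives $P_g\to x^*$.

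*The personal bests.* Suppose $f(P_j)>f(x^*)+\eta$ forever. Then $\|\sigma_j\|$ is eventually bounded below. At every late time, gathering gives $j$ a probability bounded below of being accepted within a bounded number of steps. This contradicts Theorem 8. So $P_j\to x^*$ almost surely.

*The positions.* They are bounded, so convergence in probability suffices. Fix a particle, a coordinate and $\eta\in(0,1)$, and put $z_t=(x_t-x^*_d,v_t)$. From here on, $A_t$ and $h$ are taken at $\omega_*$. Away from the walls,

$$z_{t+1}=A_tz_t+o(1)\quad\text{almost surely}.\tag{18}$$

Consider a window of fixed length ending at a late time $t$. With probability tending to one, $f(P_g)$ is already as close to $f(x^*)$ as required at the start of the window.

Divide the window into successive *attempts*. An attempt first allows a fixed number of steps for gathering, ending at a time $s$. Its *height* at time $u\ge s$ is

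$$\log\eta-C-h(A_{u-1}\cdots A_sz_s),$$

with $C$ as in Theorem 1(a). The attempt ends at once if its initial height is below 1, and otherwise when its height ceases to be positive. Gathering makes the initial height at least 1 with probability bounded below. Positive height implies $|A_{u-1}\cdots A_sz_s|<\eta$. In the rest of this proof, constants may depend on $\eta$.

The height is a martingale as in Theorem 1(b). From $y\in[1,r)$ it reaches $r$ with probability at least $y/(r+C)$, and it leaves $(0,r)$ in expected time at most $Cyr$. So, from any state, the expected time until some attempt has height at least $r$ is $O(r^2)$.

Take $r=\delta\sqrt u$, with $\delta$ small and $u$ large. From time $t-u$, height $r$ is reached within $u/2$ steps with probability at least $1/2$. With probability bounded below, the height then reaches a large multiple of $r$ before $r/2$. By Doob's inequality, it subsequently stays above $r/2$ for $u$ steps with probability at least $1/2$.

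Hence, for any integer $a\ge2$, the height at time $t-u/a$ is at least $\delta\sqrt u/2$ with conditional probability at least some $c_4>0$, independent of $u$ and $a$. If it is, Doob's inequality shows that the attempt survives until time $t$ except with probability $C/(\delta^2a)$.

Apply this successively with $u=a^J,a^{J-1},\dots,a$, for large $a$. An attempt has positive height at time $t$ except with probability at most $(1-c_4)^J+C/(\delta^2a)$. On a window of fixed length, (18) shows that the true trajectory stays within $o(1)$ of the linear trajectory of this attempt, and so meets no wall. Therefore

$$\limsup_{t\to\infty}\Pr(|x_t-x_d^*|>2\eta)\le(1-c_4)^J+C/(\delta^2a).$$

Let $J$ and $a$ tend to infinity. □

## 4. Parameter selection guidelines

Theorem 9 gives the following prescription. Choose $c_1,c_2$ and a zero $\omega_*$ of $\lambda$ with $c_2>2(1-\omega_*)$. Place the walls well outside the initial sublevel set. Then let the weight approach $\omega_*$ slowly from the side on which $\lambda>0$. The zero can be located numerically as in [1,9].

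These parameters lie outside the variance region of [12], where second moments of the matrix products decay and hence $\lambda<0$. Here the walls bound the variance, and it tends to zero because excursions from the minimizer become rare.

For the classical coefficients, no numerical computation is needed to see that the prescription can be met.

**Theorem 10.** For $c_1=c_2=2$ there are a value $\omega_*$ and a non-increasing schedule satisfying (A1) and (A2).

**Proof.** At $\omega=0$,

$$\lambda=E\log|1-2r_1-2r_2|=\tfrac98\log3-\tfrac32<0.$$

The exponent is the infimum over $t$ of $t^{-1}E\log\|A_{t-1}\cdots A_0\|$, so it is upper semicontinuous. It is therefore negative for small $\omega>0$.

At $\omega=1$ the matrices lie in $SL_2(\mathbb R)$. The products $A(\phi)^{-1}A(\phi')$ generate all shears fixing $(0,1)^T$, while $A$ moves the line through that vector. So the generated group is noncompact and preserves no finite union of lines. Furstenberg's theorem [5] states that bounded random matrices with these properties have a positive exponent.

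By continuity, $\lambda$ has a largest zero $\omega_*\in(0,1)$, and $2>2(1-\omega_*)$. For large $k$, let $\omega^{(k)}$ be the least $\omega>\omega_*$ with $\lambda(\omega)=k^{-1/12}$. These values decrease to $\omega_*$. Use the first of them in the earlier epochs. □

## 5. Conclusions

Under (A1)–(A4), a sufficiently large fixed swarm with exact moving attractors converges in mean square to the global minimizer. Updates of the personal bests are paid for by the separation between the attractors, and updates of the global best are paid for by the rest of the swarm. The search therefore persists while the instability is annealed to zero.

The result is asymptotic. The schedule is very slow, $M_0$ is not explicit, and no rate of convergence is given. The proof does not cover dimension one or a weight fixed exactly at $\omega_*$, and it does not show that the assumptions are necessary.
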